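# FROM A BINARY INDEX TO COUNTERFACTUAL IDENTIFIABILITY IN CONFOUNDED LATENT STRUCTURAL CAUSAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether the counterfactuals of a latent structural causal model (SCM) can be identified when its causal variables share hidden causes. We study additive-noise SCMs with analytic mechanisms, an unknown nonlinear decoder, and exogenous variables whose joint density is unrestricted. The data are unpaired and carry two labels: an index that changes the exogenous density and a regime that changes the mechanisms. We prove a product law. With $n$ causal variables, $k+1$ index values and $V+1$ regimes, the counterfactuals between regimes are generically identified whenever $kV>n$, and never when $(k+1)(V+1)<n$. We then determine exactly which designs of single-node perfect interventions identify the whole model. In particular, a generic binary index, one intervention per non-root node and two per root identify every counterfactual, and the natural direct and indirect effects up to scale. The proof replaces independence of the exogenous variables by a consequence of additivity and acyclicity: the counterfactual maps generate a solvable group.

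## 1 INTRODUCTION

Would this patient's kidneys have recovered if her blood pressure had been kept lower? An SCM answers such a question by inferring the patient's exogenous variables and reusing them under a changed mechanism (Pearl, 2009). In practice the causal variables may be visible only through images or records. They may also share unrecorded causes, such as diet or ancestry, which make their exogenous variables dependent.

Anonymous (2026) addresses the first difficulty. That work crosses an *exogenous index*, which changes the law of the exogenous variables, with a *mechanism regime*, which changes the structural equations. It shows that $2n+1$ index values and one perfect intervention per non-root node identify all counterfactuals of an additive-noise latent SCM. The proof recovers the exogenous variables by nonlinear independent component analysis, and it needs them to be independent and Gaussian given the index. Hidden confounding is therefore excluded.

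In this paper, we show that the same two-label design needs neither independence nor Gaussianity, and that two index values, such as two hospitals, generically suffice. The likelihood ratio between the hospitals depends only on a patient's exogenous variables. A patient and her counterfactual copy must therefore have the same ratio. This is one equation for the $n$ unknown coordinates of the copy. However, the counterfactual maps of an additive-noise SCM satisfy many relations, and repeated application of them produces finite configurations with almost $V$ equations per point. Once $V>n$, only the true maps can satisfy them all. Our contributions are:

1. **A product law for counterfactuals between regimes.** The condition $kV>n$ is generically sufficient, whatever the targets of the regimes (Theorem 1, Proposition 2). The condition $(k+1)(V+1)\ge n$ is necessary (Proposition 3).
2. **An exact design criterion under confounding.** Single-node perfect interventions with unknown targets identify the latent SCM if and only if they reach every non-root node and shift every root by two incommensurable amounts (Theorem 4). A generic binary index then suffices (Corollary 5).
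3. **Non-additive mechanisms and feedback.** With $n+2$ generic index values and a crossing condition on the interventions, do-counterfactuals are identified without additivity or acyclicity (Theorem 6).

## 2 RELATED WORKS

**Identifiability in causal representation learning:** Most guarantees under nonlinear mixing rest on independent exogenous variables. This is the case for results based on auxiliary variables (Khemakhem et al., 2020; Liu et al., 2024), single-node interventions (Buchholz et al., 2023), general environments (Ng et al., 2025), paired samples (Brehmer et al., 2022), and logarithmically many interventions (arXiv:2612.07642). Li et al. (2024) allow confounding and give criteria for disentangling variables in a given diagram. Two interventions that redraw the noise of the same node expose that variable through a density ratio (von Kügelgen et al., 2023). The interventions here keep the noise, and hence the confounding. We recover the graph and the joint law of the exogenous variables as well as the causal variables.

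**Counterfactual identification:** For observed causal variables, Chen & Du (2025) identify counterfactuals through an exogenous isomorphism, and Montagna & Locatello (2026) use three environments with independent noise. Saengkyongam & Silva (2020) identify joint interventional effects in observed additive models with correlated Gaussian noise. The closest results to Theorem 1 are those of Nasr-Esfahany et al. (2023) and Braun et al. (2026). They identify the counterfactual map between two treatments from $n+1$ sufficiently different covariate values. Proposition 3 shows that an argument treating each map separately cannot go below $n$ values. Theorem 1 goes below by treating the maps together.

**Origins of the tools:** Iterating identified maps until their orbits become dense or approach a fixed point is due to D'Haultfœuille & Février (2015) and Torgovitsky (2015), for observed treatments with discrete instruments. We adapt this idea in Theorems 4 and 6. The proof of Theorem 1 uses Følner sets, an ordered form of an inequality of Kemperman (1956), and an extremal choice in the spirit of the isoperimetric method (Hamidoune, 1996). The count in Assumption 1 resembles the predimension inequalities of Hrushovski (1993).

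## 3 COUNTERFACTUAL IDENTIFIABILITY IN CONFOUNDED LATENT SCMS

**Latent structural causal models:** Let $\mathcal U$ be a set of $k+1\ge2$ index values, including $u_0$. Let $\mathcal V$ be a set of $V+1\ge2$ regimes, including a reference regime $v_0$.

**Definition 1 (Confounded latent SCM).** *A latent SCM $\mathcal M$ generates an observation $x$ by*

$$z_i=m_i^v(z_{\mathrm{pa}(i)})+\varepsilon_i\quad(i\in[n]),\qquad x=f(z),\qquad \varepsilon\mid u\sim p(\cdot\mid u). \tag{1}$$

*The parent sets form a directed acyclic graph. The mechanisms are real-analytic, $m_i^{v_0}$ depends on each parent of $i$, and distinct regimes differ in some mechanism. Each prior $p(\cdot\mid u)$ is any smooth positive density on $\mathbb R^n$. The decoder $f$ is a homeomorphism from $\mathbb R^n$ onto the observation space $\mathcal X$. Models under comparison share $\mathcal X,\mathcal U,\mathcal V$ and $v_0$.*

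Hidden confounders enter through the dependence among the $\varepsilon_i$, which may itself change with $u$. Write $g^v:\varepsilon\mapsto z$ for the solution map and $F^v=f\circ g^v$. Two models are **observationally equivalent** if they give $x$ the same law for every pair $(u,v)$. Hats mark the objects of a second model.

**Counterfactual:** We use the notions of Anonymous (2026). A *soft* intervention replaces a mechanism by another function of the parents. A *perfect* intervention replaces it by a constant and keeps $\varepsilon_i$. A *do*-intervention fixes $z_i$.

Two models are **counterfactually consistent** if their interventions can be matched, by a permutation of the nodes and changes of the intervention values, so that the following holds. For every $u$, every finite family of observations generated from one draw of $\varepsilon$, under any regimes and matched interventions, has the same joint law in both models.

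**Definition 2 (Isomorphism, after Anonymous, 2026).** *Two models are isomorphic if there are an isomorphism $\sigma$ of their graphs and maps*

$$\Phi_\varepsilon(\varepsilon)_{\sigma(i)}=s_i\varepsilon_i+b_i,\qquad \Phi_z(z)_{\sigma(i)}=s_iz_i+c_i,\qquad s_i\ne0,$$

*such that $\Phi_\varepsilon$ carries each $p(\cdot\mid u)$ to $\hat p(\cdot\mid u)$, $\ \hat g^v\circ\Phi_\varepsilon=\Phi_z\circ g^v$ for all $v$, and $\hat f\circ\Phi_z=f$.*

**Causal effect:** Total, natural direct and natural indirect effects on an outcome $z_Y$ are differences of expectations of possibly nested counterfactual values of $z_Y$ (Pearl, 2001). Isomorphic models are counterfactually consistent, and their effects agree up to the factor $s_Y$ (Anonymous, 2026, Theorem 1 and Proposition 3). Appendix A checks that this remains true under confounding.

## 4 COUNTERFACTUALS BETWEEN REGIMES

**Transports and the contrast:** If an observation has exogenous value $\varepsilon$ in the reference regime, then the same observation has exogenous value

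$$T_v(\varepsilon):=(g^v)^{-1}\big(g^{v_0}(\varepsilon)\big)=\varepsilon+(m^{v_0}-m^v)\big(g^{v_0}(\varepsilon)\big) \tag{2}$$

in regime $v$. We call $T_v$ a **transport** and write $\Gamma$ for the countable group that the transports generate. The **contrast** of the index is

$$r(\varepsilon):=\Big(\log\frac{p(\varepsilon\mid u)}{p(\varepsilon\mid u_0)}\Big)_{u\neq u_0}\in\mathbb R^k .$$

When $k<n$ the contrast cannot be injective. We ask only that its *collisions*, counted on a finite set $Y$ by $|Y|-|r(Y)|$, do not line up with the transports.

**Assumption 1 (Contrast in general position).** *There are a dense set $Q\subset\mathbb R^n$ and a number $0\le\theta<V$ such that*

$$|Y|-|r(Y)|\le\theta\,(m-1) \tag{3}$$

*for every finite $Y\subset\mathbb R^n$ that meets exactly $m$ orbits of $\Gamma$, one of which contains a point of $Q$.*

**Theorem 1 (Counterfactuals between regimes; proof in Appendix B).** *Let $\mathcal M$ satisfy Assumption 1, and let $\widehat{\mathcal M}$ be any observationally equivalent latent SCM. Then*

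$$\widehat F^{v}\circ(\widehat F^{w})^{-1}=F^{v}\circ(F^{w})^{-1}\qquad\text{for all }v,w\in\mathcal V.$$

The two models thus agree, individual by individual, on what would have been observed in every other regime. The regimes may be soft and may have many targets. The second model may have any graph and any priors.

Assumption 1 holds with $\theta=0$ when $r$ is injective. This includes the Gaussian index of Anonymous (2026). More generally, each orbit after the first has $n$ degrees of freedom and each collision imposes $k$ equations, which suggests $\theta=n/k$. To make this precise, let $C_b^\infty$ be the Fréchet space of smooth maps $\mathbb R^n\to\mathbb R^k$ that are bounded together with all their derivatives.

**Proposition 2 (Genericity; proof in Appendix C).** *Fix any latent SCM. For $\zeta\in C_b^\infty$, multiply each prior $p(\cdot\mid u)$, $u\ne u_0$, by $e^{\zeta_u}$ and renormalize. For all $\zeta$ in a dense $G_\delta$ set, (3) holds with $Q=\mathbb Q^n$ and $\theta=n/k$. Hence Assumption 1 holds generically whenever $kV>n$.*

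Only the contrast is perturbed. The mechanisms, the decoder and the prior at $u_0$ need not be generic.

**Proposition 3 (Lower bounds; proof in Appendix D).** *Let $\mathcal M$ be any latent SCM.*

*(i) If $(k+1)(V+1)<n$, some observationally equivalent latent SCM violates the conclusion of Theorem 1.*

*(ii) If $k+1<n$ and the maps $\hat g^v$ may be arbitrary diffeomorphisms, that conclusion fails for every number of regimes.*

The sufficient and the necessary condition agree to first order when $k$ and $V$ are large. About $\sqrt n$ index values crossed with about $\sqrt n$ regimes suffice. This uses $n+O(\sqrt n)$ environments, and at least $n$ are needed.

## 5 REACHING LATENT SCM ISOMORPHISM

This section passes from the regimes in the data to interventions that were never performed.

**Assumption 2 (Designated regimes).** *A known set of regimes is designated. Each is obtained from $v_0$ by a perfect intervention at a single node. The targets and the intervention values are unknown.*

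The mechanism of a root is a constant, so a perfect intervention at a root $i$ shifts it by the number $m_i^v-m_i^{v_0}$.

**Definition 3 (Covering design).** *The design is covering if every non-root node is the target of a designated regime, and every root is the target of two designated regimes whose shifts have an irrational ratio.*

Almost every pair of intervention values at a root gives an irrational ratio.

**Theorem 4 (Exact design criterion; proof in Appendix E).** *Let $n\ge2$, and let $\mathcal M$ satisfy Assumptions 1 and 2.*

*(i) If the design is covering, every observationally equivalent latent SCM satisfying Assumption 2 is isomorphic to $\mathcal M$.*

*(ii) If all non-reference regimes are designated and the design is not covering, some observationally equivalent latent SCM satisfies both assumptions and is not counterfactually consistent with $\mathcal M$.*

Every graph has a root, so a covering design has $V\ge n+1$. Proposition 2 therefore applies with $k=1$.

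**Corollary 5 (A binary index suffices).** *Fix any graph, mechanisms and decoder, and a covering design. For a generic binary index, the data identify the latent SCM up to isomorphism among models satisfying Assumption 2. They identify every counterfactual, and they identify the total, natural direct and natural indirect effects up to the scale of the outcome.*

Treatment, mediator and outcome may all be latent and mutually confounded. With $R$ roots, Corollary 5 uses $2(n+R+1)$ environments, compared with $(2n+1)(n-R+1)$ in Anonymous (2026). That work needs no interventions at the roots. Theorem 4(ii) shows that confounding makes them necessary, however rich the index is.

## 6 BEYOND ADDITIVE AND ACYCLIC MECHANISMS

Additivity is what allows a binary index. With a larger index it can be dropped, together with acyclicity.

An **implicit latent SCM** replaces the structural equations in (1) by $\varepsilon_i=h_i^v(z)$, where each $h^v$ is a smooth diffeomorphism of $\mathbb R^n$. Equation $i$ is the mechanism of $z_i$ solved for its noise, and it may involve every other variable. A perfect intervention at $i$ replaces $h_i^{v_0}$ by a function of $z_i$ alone. Its transport $T_v=h^v\circ(h^{v_0})^{-1}$ maps each line parallel to the $i$-th axis to itself.

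Call the intervention **crossing** if, on each such line, $T_v$ is increasing and has a nonempty, at most countable set of fixed points. A fixed point is an individual whom the intervention leaves unchanged. For example, in an acyclic model, replacing $z_i=m_i+\varepsilon_i$ by $z_i=c+\varepsilon_i/2$ is crossing.

**Theorem 6 (General mechanisms; proof in Appendix F).** *Let an implicit latent SCM have a crossing designated regime at every node. Suppose it satisfies (3) with $\theta<1$, as is generic with $n+2$ index values. Then every observationally equivalent implicit latent SCM satisfying Assumption 2 has the same exogenous variables, causal variables and structural equations, up to one permutation and element-wise homeomorphisms. The two models agree on every do-counterfactual that is well defined.*

## 7 CONCLUSION

We showed that crossing an exogenous index with mechanism regimes identifies latent counterfactuals under unrestricted dependence among the exogenous variables. The two labels contribute multiplicatively, so a binary index suffices for a covering design.

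Several **limitations** remain. The decoder must be invertible, the regimes must leave the exogenous law unchanged, and Theorems 1 and 4 use analytic mechanisms. Genericity refers to the space of all smooth contrasts and does not certify a particular parametric binary index. The results concern population distributions, and we give no estimator, stability bound or experiment. The exact threshold between Propositions 2 and 3 is open, as is the question of whether the index can be removed altogether.

## A NOTATION

Each model's nodes are listed in a topological order of its own graph. A map $\gamma$ of $\mathbb R^n$ is **unitriangular** if each *displacement* $\gamma(\varepsilon)_i-\varepsilon_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. The analytic unitriangular maps form a group, which contains $\Gamma$ by (2). They are strictly increasing for the lexicographic order. Two distinct ones agree only on a closed nowhere dense set.

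For observationally equivalent models, put

$$\Phi:=(\widehat F^{v_0})^{-1}\circ F^{v_0},\qquad S_v:=\Phi^{-1}\circ\widehat T_v\circ\Phi .$$

Thus $S_v$ is the second model's transport, written in the first model's coordinates. At $x=F^{v_0}(\varepsilon)$, the log-likelihood ratios of the environments $(u,v)$ against $(u_0,v)$ equal $r(T_v\varepsilon)$ in one model and $\hat r(\widehat T_v\Phi\varepsilon)$ in the other. Both expressions are continuous and the laws have full support, so they agree everywhere. The case $v=v_0$ gives $r=\hat r\circ\Phi$, and therefore

$$r\circ S_v=r\circ T_v\qquad\text{for all }v. \tag{4}$$

Since $F^v=F^{v_0}\circ T_v^{-1}$ and $\widehat F^v\circ\Phi=F^{v_0}\circ S_v^{-1}$, the conclusion of Theorem 1 is equivalent to $S_v=T_v$ for all $v$.

**Isomorphism under confounding.** Inverting the solution maps in Definition 2 gives

$$\hat m^v_{\sigma(i)}(\Phi_zz)=s_im_i^v(z)+c_i-b_i. \tag{5}$$

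Match replaced mechanisms by the same formula, and match $do(z_i=t)$ with $do(\hat z_{\sigma(i)}=s_it+c_i)$. Then $z$ solves the intervened equations for $\varepsilon$ exactly when $\Phi_zz$ solves the matched equations for $\Phi_\varepsilon\varepsilon$. The two solutions decode to the same observation. This holds for each $\varepsilon$, so it covers joint and nested counterfactuals, and differences of values of $z_Y$ are multiplied by $s_Y$. Independence is not used.

## B PROOF OF THEOREM 1: COUNTERFACTUALS BETWEEN REGIMES

**Roadmap.** Appendix B.1 describes the group generated by the $S_v$. Appendix B.2 applies a finite subset of that group to a point and bounds from below the collisions that (4) forces. Appendix B.3 chooses the subset so that Assumption 1 leaves room for no collision at all.

### B.1 The group of the second model

Let $S=\{S_v:v\in\mathcal V\}$, which contains the identity, and let $H$ be the group it generates. For finite $A\subset H$, put

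$$\partial A:=|SA|-|A|\ge0.$$

This number is unchanged by right translation of $A$.

**Lemma A1.**

*(a) Two distinct elements of $H$ agree only on a closed nowhere dense set.*

*(b) For every $\delta>0$ there is a finite $A\subset H$ with $1\le\partial A<\delta|A|$.*

*(c) Either $H\cong\mathbb Z$, or there is a constant $C$ with $|A|\le C(\partial A)^2$ for all finite $A\subset H$.*

*Proof.* Conjugation by $\Phi$ identifies $H$ with a nontrivial group of analytic unitriangular maps. This gives (a).

Let $H_i$ consist of the elements that fix the first $i-1$ coordinates of the second model, so that $H_1=H$ and $H_{n+1}$ is trivial. On $H_i$, the $i$-th displacement is a homomorphism into an additive group of real functions, with kernel $H_{i+1}$. Hence $H$ is solvable. Say that the elements of $H_i\setminus H_{i+1}$ have *level* $i$. Nonzero powers keep the level, so every nontrivial element has infinite order.

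Solvable groups are amenable (von Neumann, 1929). In an amenable group, for every finite $S$ and every $\delta>0$, some nonempty finite $A$ satisfies $|SA\setminus A|<\delta|A|$ (Følner, 1955). Moreover $\partial A\ge1$, because $S$ contains an element of infinite order. This gives (b).

For (c), suppose $H\not\cong\mathbb Z$. We first find nontrivial $a,b\in H$ with $\langle a\rangle\cap\langle b\rangle$ trivial. If two levels occur, take elements of different levels. If only one occurs, the displacement homomorphism is injective. Then $H$ is free abelian of rank at least two, and two basis elements serve.

For $s\in S\cup S^{-1}$ we have $|sA\setminus A|\le\partial A$. Hence $|aA\setminus A|\le|a|\,\partial A$, where $|a|$ is the word length. Each coset $\langle a\rangle g$ that meets $A$ contains a point of $aA\setminus A$, so at most $|a|\,\partial A$ such cosets meet $A$. The same holds for $b$. A coset of $\langle a\rangle$ and a coset of $\langle b\rangle$ share at most one element. Thus $|A|\le|a||b|(\partial A)^2$. □

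### B.2 Counting collisions

Fix a finite $D\subset H$ containing the identity. Call a point $\xi\in Q$ **admissible** if

- the points $g\xi$, $g\in D$, are distinct, and
- for each $g\in D$, the points $T_vg\xi$, $v\in\mathcal V$, are distinct.

These conditions fail only on a closed nowhere dense set, so admissible points are dense.

Fix an admissible $\xi$. Partition $D$ into **classes** according to the $\Gamma$-orbit of $g\xi$, and let $m$ be the number of classes. For $A\subset D$, put

$$Y_A:=\{T_vg\xi:\ v\in\mathcal V,\ g\in A\},\qquad \rho:=|Y_D|-|r(Y_D)| .$$

The sets $Y_A$ of different classes lie in different $\Gamma$-orbits, and $\xi\in Y_D$. Assumption 1 gives

$$\rho\le\theta(m-1). \tag{6}$$

By (4), the value $r(T_vg\xi)$ depends only on the group element $S_vg$.

**Lemma A2.** *Summing over the classes,*

$$\sum_A|SA\cap S(D\setminus A)|\le2(V+1)\rho. \tag{7}$$

*If $U$ is a union of $j$ classes, then*

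$$\rho\ \ge\ Vj+|U|-|SD\setminus S(D\setminus U)|\ =\ Vj-\partial D+\partial(D\setminus U). \tag{8}$$

*Proof.* Write each element of $SA\cap S(D\setminus A)$ as $S_vg=S_wg'$, with $g\in A$ and $g'\in D\setminus A$. The points $T_vg\xi$ and $T_wg'\xi$ lie in different orbits and have the same contrast. So every element counted in (7) gives its own pair $(v,g)$ for which $T_vg\xi$ shares its contrast with another point of $Y_D$. At most $2\rho$ points of $Y_D$ share their contrast. Each of them arises from at most $V+1$ pairs, one per regime. This proves (7).

Next we show that every nonempty $A\subset D$ satisfies

$$|Y_A|\ge|A|+V. \tag{9}$$

Order $\mathbb R^n$ lexicographically. The map $y\mapsto\min_vT_vy$ is a minimum of strictly increasing maps, so it is strictly increasing. It sends $A\xi$ to $|A|$ distinct points of $Y_A$. At the largest $y\in A\xi$, the remaining $V$ points $T_vy$ are distinct and larger than all of these. This proves (9), and so $|Y_U|\ge|U|+Vj$.

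Every value in $r(Y_D)$ comes from an element of $SD$. The elements of $S(D\setminus U)$ give the values $r(Y_{D\setminus U})$, and each other element gives at most one more. Therefore

$$|r(Y_D)|\le|Y_D|-|Y_U|+|SD\setminus S(D\setminus U)|,$$

which yields (8). □

### B.3 Choosing the finite set

*Proof of Theorem 1.* Steps 1–3 treat the case $H\not\cong\mathbb Z$, and Step 4 treats the cyclic case.

*Step 1 (a smallest set with small boundary).* Since $\theta<V$, we can choose $M\ge1$ and $\eta\in(0,1)$ so that

$$\lambda:=\frac1{V-\eta}+\frac{2(V+1)}M\qquad\text{satisfies}\qquad\theta\lambda<1 .$$

By Lemma A1(c), there is an integer $L\ge1$ such that $|A|\ge L$ implies $\partial A\ge M+1$. Put $\delta=\eta/(2(M+1)L)$. Let $D\subset H$ have the smallest size among finite sets with

$$|D|\ge L\qquad\text{and}\qquad\partial D<M+\delta|D|. \tag{10}$$

Such sets exist, because the set in Lemma A1(b) has more than $1/\delta>L$ elements. After a right translation, $D$ contains the identity. Minimality gives

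$$\partial A\ge M+\delta|A|\qquad\text{for all }A\subsetneq D\text{ with }|A|\ge L. \tag{11}$$

Since $\partial D\ge M+1$, (10) gives $\delta|D|>1$. Hence

$$\partial D<(M+1)\delta|D|=\frac{\eta|D|}{2L}. \tag{12}$$

*Step 2 (there are no collisions).* Fix an admissible $\xi$, and let $A_0$ be a largest class. Call another class *large* if it has at least $L$ elements, and *small* otherwise. Let there be $j'$ large and $j$ small classes, so that $m-1=j+j'$.

If $A$ is large, then $A$ and $D\setminus A\supset A_0$ both have at least $L$ elements. By (10) and (11),

$$|SA\cap S(D\setminus A)|=\partial A+\partial(D\setminus A)-\partial D>M .$$

So (7) gives $j'\le2(V+1)\rho/M$.

Let $U$ be the union of the small classes. We claim that

$$\partial D-\partial(D\setminus U)\le\eta j.$$

This is trivial for $j=0$, so let $j\ge1$.

- If $|A_0|\ge L$, then (10) and (11) bound the difference by $\delta|U|\le\delta Lj\le\eta j$.
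- If $|A_0|<L$, then $j'=0$ and $|D|\le(j+1)L\le2jL$. Now (12) gives $\partial D<\eta j$.

By the claim and (8), $j\le\rho/(V-\eta)$. Adding the bounds on $j$ and $j'$ gives $m-1\le\lambda\rho$. Then (6) gives $\rho\le\theta\lambda\rho$, so $\rho=0$.

*Step 3 (the transports agree).* Fix $v$. By (12), $\partial D<|D|$, so $S_vD$ meets $D$. Choose $g\in D$ with $S_vg\in D$. For every admissible $\xi$, the points $T_vg\xi$ and $S_vg\xi$ belong to $Y_D$, and they have the same contrast by (4). Since $\rho=0$, they are equal. Admissible points are dense and $g$ is a homeomorphism, so $T_v=S_v$.

*Step 4 (the cyclic case).* Identify $H$ with $\mathbb Z$ and $S_v$ with an integer $k_v$, where $k_{v_0}=0$. Put $k_+=\max_vk_v$ and $w=k_+-\min_vk_v$. Take the integer interval $D=[-N,N]$, so that $\partial D\le w$, and fix an admissible $\xi$.

By (8) with $U=D$, and by (6),

$$Vm-w\le\rho\le\theta(m-1).$$

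Hence $m$ and $\rho$ are bounded independently of $N$ and $\xi$. By (7), so is the number of *shared* integers, meaning those that lie in $SA$ for two different classes $A$.

The $k_v$ generate $\mathbb Z$. So, for some fixed $R$, any $g$ is joined to $g+1$ by steps $\pm k_v$ within $[g-R,g+R]$. If this interval lies in $D$ and contains no shared integer, every step stays in one class. It follows that, for $N$ large enough independently of $\xi$, some interval $I\subset[-N,-w]$ of $w+1$ consecutive integers lies in a single class $A_0$.

Now apply Appendix B.2 to $D'=[\min I,N]$, which contains $[-w,w]$. Write $m'$ and $\rho'$ for its counts, and put $U=D'\setminus A_0$. Consider an element $h$ of $SD'\setminus S(D'\setminus U)$. It has the form $g+k_v$ with $g\in U$, and $g>\max I$. Thus $h-k_+\in[g-w,g]\subset D'$, and the choice of $h$ forces $h-k_+\in U$. There are therefore at most $|U|$ such elements.

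By (8) and (6),

$$V(m'-1)\le\rho'\le\theta(m'-1),$$

so $\rho'=0$. As in Step 3, $T_v\xi=S_v\xi$ for every admissible $\xi$, and hence $T_v=S_v$. □

**Remark A3 (Location-scale mechanisms).** Theorem 1 also holds when both models have mechanisms $z_i=m_i^v(z_{\mathrm{pa}(i)})+s_i^v(z_{\mathrm{pa}(i)})\varepsilon_i$ with analytic $s_i^v>0$. The transports still preserve the lexicographic order. In Lemma A1, use two levels per coordinate: first the logarithm of the scale, then the displacement on its kernel. The rest of the proof is unchanged.

## C PROOF OF PROPOSITION 2: GENERICITY

The perturbed contrast is $r+\zeta$, up to an additive constant that does not affect collisions.

*Step 1 (countably many patterns).* Suppose $Y$ violates (3) with $\theta=n/k$. Write its points as $y_a=\gamma_a\xi_{c(a)}$, with $\gamma_a\in\Gamma$, $\xi_1\in\mathbb Q^n$ and $\omega=(\xi_2,\dots,\xi_m)\in\mathbb R^{n(m-1)}$. Choose one representative in $Y$ for each value of the contrast. Pair each of the remaining $\rho$ points $y_a$ with its representative $y_{b(a)}$. Then $k\rho>n(m-1)$, and the smooth map

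$$E_\zeta(\omega):=\Big((r+\zeta)(y_a(\omega))-(r+\zeta)(y_{b(a)}(\omega))\Big)_a\in\mathbb R^{k\rho}$$

vanishes at a point of the open set $\Omega$ on which all the $y_a(\omega)$ are distinct.

There are countably many patterns $(m,\xi_1,\gamma,c,b)$. For each, cover $\Omega$ by countably many closed balls $B\subset\Omega$ so small that the sets $y_a(B)$ are pairwise disjoint. When $m=1$, the ball is a single point.

*Step 2 (each pattern is avoided).* The set of $\zeta$ with $0\notin E_\zeta(B)$ is open, because $B$ is compact. To see that it is dense, take for each non-representative $a$ a smooth compactly supported function $\chi_a$ that equals $1$ on $y_a(B)$ and $0$ on all the other sets $y_{a'}(B)$. Adding $\sum_at_a\chi_a$ to $\zeta$ adds $t\in\mathbb R^{k\rho}$ to $E_\zeta$ on $B$. The set $E_\zeta(B)$ has measure zero, since $\dim B<k\rho$. So there are arbitrarily small $t$ with $-t\notin E_\zeta(B)$.

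Baire's theorem completes the proof. The argument applies to any countable group $\Gamma$ of smooth diffeomorphisms. □

## D PROOF OF PROPOSITION 3: LOWER BOUNDS

We use measure-preserving maps, in the manner of Hyvärinen & Pajunen (1999). Take at most $n-1$ smooth positive densities and any nonempty open set. Their ratios to the first density form at most $n-2$ functions. On a smaller open set these have constant joint rank, so there are coordinates $y$ in which they depend only on $y_1,\dots,y_{n-2}$.

Let $p$ be the first density in these coordinates, and let $\psi\neq0$ be a bump function supported in the chart. The vector field

$$X=\frac{(\partial_n\psi)\,\partial_{n-1}-(\partial_{n-1}\psi)\,\partial_n}{p}$$

satisfies $\operatorname{div}(pX)=0$ and annihilates the ratios. Its flow for a short time is a diffeomorphism $\tau\ne\mathrm{id}$ that is supported in the open set and preserves all the densities.

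(i) Fix $v\ne v_0$ and an open ball $B$ with $T_vB\cap B=\emptyset$. Construct $\tau$ in $B$ for the $(k+1)(V+1)$ laws of $(F^{v_0})^{-1}(x)$. Replace the decoder by $F^{v_0}\circ\tau\circ(g^{v_0})^{-1}$. The new model is observationally equivalent, and $S_v=\tau T_v\tau^{-1}$. On $B$ this equals $T_v\tau^{-1}$, which differs from $T_v$.

(ii) Construct $\tau$ for the $k+1$ priors, and replace $g^v$ by $g^v\circ\tau$ for one $v\ne v_0$. The laws of $x$ are unchanged, while $F^v\circ(F^{v_0})^{-1}$ changes. □

## E PROOF OF THEOREM 4: THE DESIGN CRITERION

### E.1 A covering design is sufficient

By Theorem 1, $S_v=T_v$ for all $v$. Regard $\varepsilon$ and $\hat\varepsilon=\Phi(\varepsilon)$ as two coordinate systems on one space. Every element of $\Gamma$ is unitriangular in both, each with its own order. A designated transport moves a single coordinate in each system. An *$\varepsilon_i$-line* is a set on which all coordinates other than $\varepsilon_i$ are fixed, and $\hat\varepsilon_j$-lines are defined likewise.

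We use the following fact in both systems.

(∗) If unitriangular maps $\alpha$ and $\beta$ move only coordinates $a$ and $b$ respectively, and $a$ precedes $b$, then $\alpha^{-1}\beta\alpha$ moves only coordinate $b$.

Indeed, the displacement of $\alpha$ depends only on coordinates that neither map changes.

Let $\Gamma_i$ be generated by the designated transports whose true target is at most $i$. We prove two claims by induction on $i$.

- **(a)** Every $\Gamma_i$-orbit is dense in the first $i$ coordinates.
- **(b)** For some $\sigma(i)$, the $\varepsilon_i$-lines are exactly the $\hat\varepsilon_{\sigma(i)}$-lines.

Claim (b) implies that every designated regime with true target $i$ has target $\sigma(i)$ in the second model.

For the inductive step, it suffices to find an index $j$ and a subgroup $N\subset\Gamma_i$ that moves only $\varepsilon_i$, moves only $\hat\varepsilon_j$, and has dense orbits in every $\varepsilon_i$-line. Then (a) follows from (a) for $i-1$. By continuity, each $\varepsilon_i$-line lies in an $\hat\varepsilon_j$-line. It is closed there, and it is open there because it is a continuous injective image of $\mathbb R$. The two lines therefore coincide, which gives (b).

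*Step 1 (a root).* Let $T_v$ and $T_w$ translate $\varepsilon_i$ by $t$ and $t'$, with $t/t'$ irrational. Let $j$ and $j'$ be their targets in the second model, and suppose that $j$ precedes $j'$. At a point where $T_v$ displaces $\hat\varepsilon_j$ by $d\ne0$, the map $T_v^aT_w^b$ displaces it by $ad$. But there are integers $a\ne0$ and $b$ with $at+bt'$ arbitrarily small. This contradicts the continuity of $\Phi$. By symmetry $j=j'$, and $N=\langle T_v,T_w\rangle$ has the required properties.

*Step 2 (a non-root).* Let $v$ be designated with true target $i$, and let $j$ be its target in the second model. Let $N$ consist of all elements of $\Gamma_i$ that move only $\varepsilon_i$ and move only $\hat\varepsilon_j$. It contains $T_v$. We show that $\Gamma_{i-1}$ normalizes $N$.

Take $\beta\in N$ and $\alpha=T_w^{\pm1}$, where $w$ is designated with true target $l<i$. Put $\beta'=\alpha^{-1}\beta\alpha$. By (∗), $\beta'$ moves only $\varepsilon_i$. Also $j\ne\sigma(l)$, since otherwise $T_v$ would move points along $\varepsilon_l$-lines. There are two cases.

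- If $\sigma(l)$ precedes $j$, then (∗) shows that $\beta'$ moves only $\hat\varepsilon_j$.
- If $j$ precedes $\sigma(l)$, then (∗) shows that $\beta'\beta^{-1}=\alpha^{-1}(\beta\alpha\beta^{-1})$ moves only $\hat\varepsilon_{\sigma(l)}$. By (b) it moves only $\varepsilon_l$. It also moves only $\varepsilon_i$, so it is the identity and $\beta'=\beta$.

In both cases $\beta'\in N$.

Let $\Delta$ be the $i$-th displacement of $T_v$. By (2), it equals $m_i^{v_0}\circ g^{v_0}$ minus a constant. It is thus a continuous nonconstant function of the first $i-1$ coordinates. For $\gamma\in\Gamma_{i-1}$, the element $\gamma^{-1}T_v\gamma\in N$ translates the $\varepsilon_i$-line through $\varepsilon$ by $\Delta(\gamma\varepsilon)$. By (a) for $i-1$, these amounts are dense in the range of $\Delta$, which is a nondegenerate interval. They generate a dense subgroup of $\mathbb R$, and the induction is complete.

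*Step 3 (the exogenous variables).* By (b), $\sigma$ is a permutation and $\hat\varepsilon_{\sigma(i)}=\varphi_i(\varepsilon_i)$ for homeomorphisms $\varphi_i$ of $\mathbb R$. Consider the numbers $d$ for which $\varphi_i(t+d)-\varphi_i(t)$ does not depend on $t$. They form a closed subgroup of $\mathbb R$.

A designated transport with target $i$ acts on each $\varepsilon_i$-line as a translation in both systems. So the subgroup contains all its displacement values. These include an interval or two incommensurable numbers, and the subgroup is therefore $\mathbb R$. Hence $\varphi_i-\varphi_i(0)$ is additive and continuous, and

$$\varphi_i(t)=s_it+b_i,\qquad s_i\ne0.$$

Put $\Phi_\varepsilon=\Phi$. It carries each prior to its counterpart, by observational equivalence in regime $v_0$.

*Step 4 (the causal variables and the graph).* Let $z=g^{v_0}(\varepsilon)$ and $\hat z=\hat g^{v_0}(\Phi\varepsilon)$, so that $f(z)=\hat f(\hat z)$. Take a designated $v$ with target $i$, and let $c$ and $\hat c$ be its intervention values in the two models. Then

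$$(T_v\varepsilon)_i=z_i-c,\qquad(\widehat T_v\Phi\varepsilon)_{\sigma(i)}=\hat z_{\sigma(i)}-\hat c .$$

Since $\widehat T_v\Phi=\Phi T_v$, we obtain $\hat z_{\sigma(i)}=s_iz_i+c_i$ for a constant $c_i$. This defines $\Phi_z$, with $\hat f\circ\Phi_z=f$. For every regime,

$$\hat g^v\Phi=\hat g^{v_0}\widehat T_v^{-1}\Phi=\hat g^{v_0}\Phi\,T_v^{-1}=\Phi_zg^v .$$

Equation (5) follows. At $v_0$ it shows that $\sigma$ matches the parent sets. The models are isomorphic. □

### E.2 A covering design is necessary

*A root is not covered.* List this root first. Its finitely many shifts have rational ratios, so they all lie in $c\mathbb Z$ for some $c>0$. If it has no shifts, take $c=1$. Put $\psi(t)=\sin(2\pi t/c)$, choose a node $l\ne1$, and change only

$$\hat z_l=z_l+\psi(z_1),\qquad\hat\varepsilon_l=\varepsilon_l+\psi(\varepsilon_1+m_1^{v_0}).$$

By periodicity, the two added terms agree in every regime. The new variables therefore satisfy (1) with $\hat m_i^v(\hat z)=m_i^v(z)$.

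*A non-root $l$ is not covered.* Put $\psi=\sin$, change only $\hat z_l=z_l+\psi(z_1)$, and keep $\hat\varepsilon=\varepsilon$. The new variables satisfy (1) with the old mechanisms expressed in $\hat z$, and with $\psi(\hat z_1)$ added to mechanism $l$ in every regime.

In both cases, set $\hat f(\hat z)=f(z)$ and carry the priors over to $\hat\varepsilon$. The new mechanisms are analytic and respect the same order. Each designated regime is still a perfect intervention at one node, and the laws of $x$ are unchanged. The map $\varepsilon\mapsto\hat\varepsilon$ carries the old transports and contrast to the new ones, so Assumption 1 persists.

Under $do(\hat z_l=0)$, the observation has support $f(\{z_l+\psi(z_1)=0\})$. Under a single-node do-intervention of $\mathcal M$, its support is the image of a coordinate hyperplane. These sets differ, so the models are not counterfactually consistent. □

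## F PROOF OF THEOREM 6: GENERAL MECHANISMS

The derivation of (4) and the proof of Proposition 2 apply to implicit models. With $n+2$ index values, the latter gives $\theta=n/(n+1)<1$.

*Step 1 (the transports).* For $\xi\in Q$, the set $\{T_v\xi,S_v\xi\}$ meets at most two orbits, one of which contains $\xi$. By (3), it has no collision. By (4), $T_v\xi=S_v\xi$. Continuity gives $T_v=S_v$.

*Step 2 (the exogenous variables).* Let $v$ be crossing with target $i$, and let $j$ be its target in the second model. Each $\hat\varepsilon_l$ with $l\ne j$ is continuous and invariant under $T_v$. On an $\varepsilon_i$-line, $T_v$ is increasing and has a fixed point. So every orbit converges to a fixed point, either forwards or backwards. Hence $\hat\varepsilon_l$ takes only countably many values on the line, and it is constant there.

As in Appendix E.1, the $\varepsilon_i$-lines are the $\hat\varepsilon_j$-lines. It follows that $\hat\varepsilon_{\sigma(i)}=\varphi_i(\varepsilon_i)$ for a permutation $\sigma$ and homeomorphisms $\varphi_i$.

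*Step 3 (the causal variables).* Put $\hat z=\hat f^{-1}(f(z))$. Step 1 gives $\hat h^v(\hat z)=\Phi(h^v(z))$ in every regime, that is,

$$\hat h^v_{\sigma(i)}(\hat z)=\varphi_i\big(h_i^v(z)\big). \tag{13}$$

In the crossing regime at $i$, the left side depends only on $\hat z_{\sigma(i)}$ and the right side only on $z_i$. Both are homeomorphisms of $\mathbb R$, because $h^v$ and $\hat h^v$ are diffeomorphisms. So $\hat z_{\sigma(i)}$ is a homeomorphic function of $z_i$.

By (13), the structural equations correspond one by one. After any set of them is replaced by matched do-assignments, the solutions still correspond for each individual, and they decode to the same observations. □
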